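# Optimal Learning Curves for Markov Decision Processes When Only Returns Are Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for solving Markov decision processes (MDPs) run a policy, record its return, and use no other information. We determine how much exploration such methods need when rewards are undiscounted. Consider MDPs with $N$ states and $A$ actions in which every policy mixes at geometric rate $\Delta$, and put $\tau=1/(1-\Delta)$. For large $N$, the natural unit of total exploration time $T$ is $N^2$.

If each rollout starts at a uniformly random state and may change policy as it runs, the worst-case time to reach a small loss $\varepsilon$ is $N^2A\tau^3/\varepsilon^2$. This holds for $\Delta\ge1/2$, up to factors logarithmic in $A$ and $\tau/\varepsilon$. If the agent instead follows one unbroken walk, then for fixed $A$ and $\Delta$ the best worst-case loss at $T=\alpha N^2$ is $\alpha^{-z}$, up to powers of $\ln\alpha$, where
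$$z=\frac{\ln(1/\Delta)}{2\ln(A/\Delta)}.$$
Both rates are attained in polynomial time. We also show that the rollouts of the Gibbs algorithm, which hold a deterministic policy fixed, suffice to learn in $N^2\,\mathrm{polylog}\,N$ steps for fixed $A$, $\tau$ and $\varepsilon$.

## 1 Introduction

A simple way to solve a control problem is to treat it as a black box. One proposes a policy, lets the agent follow it for a while, and notes the total reward. Evolution strategies [12] and other forms of direct policy search work in this way. The policy reacts to the state of the environment, but the learner who chooses the policy never finds out which states were visited.

Saul and Singh [13] studied learning curves under this kind of feedback for an MDP with undiscounted rewards. They distinguished two tasks: searching the space of policies, and ranking policies from noisy returns. To isolate the second, they analyzed the Gibbs algorithm, which runs each of the $2^N$ policies for a time proportional to the number of states $N$. For their EXPLORE/MINE example they obtained an upper bound on the loss that decays as a power law with exponent $2/3$. They closed by asking which other learning behaviors occur, and which features of an MDP govern them.

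In this paper we charge the learner for both tasks, and we ask for the best learning curve that any method can guarantee on all MDPs with a given mixing rate. There are three results.

1. Suppose that rollouts start at uniformly random states and may change policy as they run. Then the optimal exploration time is $N^2A\tau^3/\varepsilon^2$, up to logarithms that do not involve $N$ (Theorem 1).
2. Suppose that each rollout must also hold one deterministic policy fixed, as in the Gibbs algorithm. Then the dependence on $N$ is still quadratic, up to logarithms. On a class containing the example of [13], the dependence on $1/\varepsilon$ is also quadratic (Theorem 2).
3. Suppose that there are no restarts. Then the scale remains $N^2$, but the exponent of the learning curve falls from $1/2$ to the value $z$ given above (Theorem 3). As $\Delta$ varies, $z$ takes every value in $(0,1/2)$.

The lower bounds require small $\varepsilon$, and a state space whose size is at least polylogarithmic in the other parameters. In the first two results they also require $\Delta\ge1/2$.

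Much more is known when states are visible. A learner that can sample and observe any transition needs about $NA\tau/\varepsilon^2$ samples [7, 16], so Theorem 1 shows that hiding the state costs a factor of about $N\tau^2$. With hidden states, the closest work is that of Zhuo, Gupta and Nagarajan [17]. They consider episodic MDPs and obtain square-root regret, with a factor exponential in the horizon that they show to be unavoidable. An exponential lower bound for learners confined to a neighborhood of one policy appears in [18]. Vemula, Sun and Bagnell [15] compare exploration in parameter space with exploration in action space. Quadratic dependence on dimension is familiar from bandit linear optimization [5], which covers problems without dynamics. We know of no earlier matching bounds for undiscounted MDPs with hidden states.

Our upper bounds build on several established ideas. We perturb all states simultaneously [14], run an exponential-weights learner at each state [1, 6], and test an action by inserting it into a rollout [2, 8]. We also use the fact that random actions imitate any policy for $\ell$ steps with probability $A^{-\ell}$ [9]. For fixed deterministic policies, simultaneous perturbations interfere with one another, and we remove the interference by exact polynomial extrapolation.

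The main difficulty lies in the lower bounds. In our examples, partial knowledge makes later returns far more informative, by a factor as large as $A^{2\ell}$ in a problem of depth $\ell$. We must therefore show that an adaptive learner cannot get this process started.

Section 2 defines the model and two examples. Section 3 develops the search algorithms, and section 4 bounds the information carried by returns. Section 5 assembles these ingredients into the three theorems. Section 6 concludes, and an appendix contains one calculation.

## 2 Markov Decision Processes

### 2.1 Background

There are $N$ states and $A\ge2$ actions. Taking action $a$ in state $s$ yields a random reward in $[0,1]$ with mean $r(s,a)$, and leads to state $s'$ with probability $P(s'|s,a)$. A *policy* $\pi$ assigns a distribution $\pi(\cdot|s)$ over actions to each state. Its transition matrix is $P_\pi$.

Fix $0<\Delta<1$ and put $\tau=1/(1-\Delta)$. Let $\mathcal M$ be the class of MDPs in which every policy has a stationary distribution $\phi^\pi$ with
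$$\|P_\pi^t(s,\cdot)-\phi^\pi\|_{TV}\le2\Delta^t\qquad\text{for all }s,t. \tag{1}$$
If every policy has mixing time at most $t_0$, then (1) holds with $\Delta=2^{-1/t_0}$. It also holds if, at each step, the agent jumps with probability $1-\Delta$ to a state drawn from a fixed distribution.

Let $\mathcal U\subset\mathcal M$ be the class in which every transition probability is at least $(1-\Delta)/N$. The EXPLORE/MINE MDP of [13] belongs to $\mathcal U$.

Write $v^\pi$ for the expected return per unit time. Its maximum $v^*$ is attained by a deterministic policy $\pi^*$ [11], whose stationary distribution we denote by $\phi^*$. Define
$$h^\pi(s)=\sum_{t\ge0}\big(\mathrm E^\pi_s[r_t]-v^\pi\big),\qquad D^\pi(s,a)=r(s,a)-v^\pi+\sum_{s'}P(s'|s,a)h^\pi(s')-h^\pi(s).$$
By (1), $|h^\pi|\le2\tau$ and $|D^\pi|\le5\tau$. The *advantage* $D^\pi(s,\cdot)$ has mean zero under $\pi(\cdot|s)$. Averaging its definition over $\phi^*$ gives
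$$v^*-v^\pi=\sum_s\phi^*(s)\,D^\pi(s,\pi^*(s)). \tag{2}$$

### 2.2 Learning from returns

The learner knows $N$, $A$ and $\Delta$. To perform a *rollout*, it chooses a length $L\ge1$ and a policy for each of the $L$ steps. It is then told the sum of the $L$ rewards. Rollouts may be chosen adaptively, and each uses fresh randomness. After at most $T$ steps in total, the learner outputs a policy $\hat\pi$. Its *loss* is $\mathrm E[v^*-v^{\hat\pi}]$.

We consider three protocols.

* In the **restarting protocol**, each rollout begins at an independent, uniformly random state.
* The **Gibbs protocol** is the restarting protocol in which each rollout uses a single deterministic policy throughout. These are the rollouts of [13], with their lengths left to the learner.
* In the **continuing protocol**, the first rollout begins at an unknown state, and each later one begins where its predecessor ended.

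In the continuing protocol it would cost nothing to insist on one deterministic policy per rollout, since any rollout can be divided into single steps.

### 2.3 Examples

Both examples contain one or more *blocks* of $W$ *coded* states. Each coded state $s$ has one correct action $\theta_s$, and these actions are drawn independently and uniformly. The *score* of a policy on block $j$ is
$$f_j(\pi)=\frac1W\sum_{s\in\text{block }j}\pi(\theta_s|s).$$
An uninformed policy has a score near $1/A$, while the optimal policy has score one.

**The streak.** Let $\Delta\ge1/2$, $N\ge8$ and $0<\beta\le\min(1/\tau,1/6)$. There is one block of $W=N-4$ coded states, together with four states called *lost*, *won*, *rich* and *poor*. The reward is one in *rich* and zero elsewhere.

At every step, with probability $1-\Delta$, the agent *jumps* to a uniformly random state. Absent a jump, *rich* and *poor* stay put. Any other state then *settles* with probability $1-\Delta$, and otherwise makes an *ordinary move*.

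* On settling, *won* goes to *rich*. The other states go to *rich* or *poor* by a fair coin.
* In an ordinary move, *lost* and *won* stay put. At a coded state, an incorrect action leads to *lost*. The correct action leads to *won* with probability $\beta$, and otherwise to a uniformly random coded state.

This MDP belongs to $\mathcal U$. Starting from a random coded state, a policy with score $f$ reaches *won* before any jump or settlement with probability
$$x(f)=\frac{\Delta^2f\beta}{1-\Delta^2f(1-\beta)}.$$
A settlement precedes the next jump with probability $\Delta/(1+\Delta)$. The time between jumps and the length of a stay in *rich* up to the next jump both have mean $\tau$. Hence
$$v^\pi=\text{const}+\frac WN\cdot\frac{\Delta}{1+\Delta}\cdot\frac{x(f(\pi))}2 .$$
Since $x(f)\le f\,x(1)$ and $x(1)\ge\Delta^2\beta\tau/3$, we obtain
$$f(\pi)\le3/4\quad\Longrightarrow\quad v^*-v^\pi\ge\beta\tau/576. \tag{3}$$

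**The ladder.** This is a combination lock with wide levels. There are $\ell$ blocks of $W=\lfloor(N-2)/\ell\rfloor$ coded states and one *goal* state. All remaining states are *lost*.

With probability $1-\Delta$ the agent jumps to a uniformly random state of block 1. Otherwise, a correct action leads to a uniformly random state of the next block, or from block $\ell$ to the goal. Every other move leads to a lost state. The reward is one at the goal and a fair coin in $\{0,1\}$ elsewhere. The walk begins in a lost state.

This MDP belongs to $\mathcal M$, and
$$v^\pi=\frac12+\frac{(1-\Delta)\Delta^\ell}2\prod_{j=1}^\ell f_j(\pi). \tag{4}$$

## 3 Policy space

A single state may account for only a fraction $1/N$ of the return, so detecting its effect takes about $N^2$ rollouts. The aim of this section is to make the same rollouts serve all states at once.

### 3.1 Probes

The algorithm runs for $K$ rounds, starting from the uniform policy $\pi_1$. In round $k$ it draws a deterministic *probe* $\sigma_k$, with independent uniform actions at all states. It then performs one rollout of length $L=B+1+H$, made of

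1. $B$ steps of the uniform policy,
2. one step of $\sigma_k$,
3. $H$ steps of $\pi_k$.

Given the return $Y_k$, it sets
$$X_k(s,a)=A(L-Y_k)\,\mathbf 1\{\sigma_k(s)=a\},\qquad \pi_{k+1}(a|s)\propto\pi_k(a|s)\,e^{-\eta X_k(s,a)},$$
where $\eta=\sqrt{2\ln A/(KAL^2)}$. The output is a uniformly random one of $\pi_1,\dots,\pi_K$. Each update takes $O(NA)$ arithmetic operations.

Let $\psi_k$ be the distribution of the state at the probe step, conditional on everything that happened before round $k$. Let $Q_k(s,a)$ be the expected return from taking $a$ at $s$ and then following $\pi_k$ for $H$ steps. Put
$$D_k(s,a)=Q_k(s,a)-\sum_{a'}\pi_k(a'|s)Q_k(s,a').$$
Truncating the series for $h^{\pi_k}$ after $H$ terms changes it by at most $2\tau\Delta^H$. Therefore
$$|D_k-D^{\pi_k}|\le4\tau\Delta^H,\qquad |D_k|\le9\tau. \tag{5}$$

**Lemma 1.** *For every state $s$ and action $a$,*
$$\mathrm E\,\frac1K\sum_{k=1}^K\psi_k(s)D_k(s,a)\le\lambda,\qquad\text{where }\lambda=L\sqrt{\frac{2A\ln A}K}.$$

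*Proof.* Condition on the past. Given also $\sigma_k$, the mean of $Y_k$ is a constant plus $\sum_{s'}\psi_k(s')Q_k(s',\sigma_k(s'))$. The actions of $\sigma_k$ are independent, so the conditional mean of $X_k(s,a)$ is $c_k(s)-\psi_k(s)Q_k(s,a)$, where $c_k(s)$ does not depend on $a$.

Since $X_k\ge0$, the standard inequality for exponential weights applies at each state:
$$\sum_k\Big[\sum_{a'}\pi_k(a'|s)X_k(s,a')-X_k(s,a)\Big]\le\frac{\ln A}\eta+\frac\eta2\sum_k\sum_{a'}\pi_k(a'|s)X_k(s,a')^2 .$$
(It follows by applying $e^{-x}\le1-x+x^2/2$ to the normalizing constants.) The $k$th bracket has conditional mean $\psi_k(s)D_k(s,a)$. Each inner sum on the right has conditional mean at most $AL^2$. Taking expectations and substituting $\eta$ proves the lemma. ∎

**With restarts.** Take $B=0$, so that $\psi_k(s)=1/N$. Combining Lemma 1 with (2) and (5) gives
$$\text{loss}\le N\lambda+4\tau\Delta^H. \tag{6}$$

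**Without restarts.** Let $\psi$ be the stationary distribution of the uniform policy, so that $\|\psi_k-\psi\|_1\le4\Delta^B$. For an integer $\ell\ge1$, put $\mu=\psi P_{\pi^*}^\ell$. By (1), $\|\mu-\phi^*\|_1\le4\Delta^\ell$.

Each entry of $P_{\pi^*}$ is at most $A$ times the corresponding entry for the uniform policy. Hence $\mu(s)=w(s)\psi(s)$ for weights $0\le w(s)\le A^\ell$.

In (2), replace $\phi^*$ by $\mu$, then $D^{\pi_k}$ by $D_k$, and then $\psi$ by $\psi_k$. Lemma 1 bounds what remains, and we find
$$\text{loss}\le20\tau\Delta^\ell+4\tau\Delta^H+36\tau A^\ell\Delta^B+A^\ell N\lambda .$$
With $H=\ell$ and $B=\lceil\ell\ln(A/\Delta)/\ln(1/\Delta)\rceil$, this becomes
$$\text{loss}\le60\tau\Delta^\ell+A^\ell N\lambda. \tag{7}$$

### 3.2 Deterministic policies

In the Gibbs protocol a perturbation stays in force for the whole rollout, so perturbations at different states interact. However, a rollout of length $H$ consults at most $H$ entries of the policy. This allows the interactions to be cancelled exactly.

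We state the result for an auxiliary discounted MDP on the same states and actions, with discount factor $\gamma$ and rewards in $[0,1]$. Let $V^\pi$ and $V^*$ be its value functions, and put $J(\pi)=N^{-1}\sum_sV^\pi(s)$.

**Lemma 2.** *Let $0<\varepsilon<1$ and let $H$ be a positive integer. Suppose that for each deterministic $\pi$ we can draw independent samples in $[-H,H]$ with mean $\tilde J(\pi)$, where*

* *$|\tilde J-J|\le\varepsilon/(64N)$, and*
* *$\tilde J$ is a sum of functions that each depend on at most $H$ entries of $\pi$.*

*Then $N^2\varepsilon^{-2}\,\mathrm{poly}\big(A,H,\frac1{1-\gamma},\ln\frac N\varepsilon\big)$ samples suffice to find, with probability at least $1-\varepsilon/4$, a deterministic $\pi$ with $(1-\gamma)\|V^*-V^\pi\|_\infty\le\varepsilon/2$.*

*Proof.* Given $\pi$, let $g(s,a)$ be the change in $J$ when the action at $s$ alone is switched to $a$. We first estimate all these numbers to within $\delta=\varepsilon/(8N)$.

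Fix $a$. Switch each state to $a$ independently with probability $p$, and let $I_s$ indicate that $s$ was selected. The function
$$d_s(p)=\mathrm E[\tilde J\mid I_s=1]-\mathrm E[\tilde J\mid I_s=0]$$
is a polynomial of degree at most $H$, and $|d_s(0)-g(s,a)|\le\delta/4$. If $Y$ is a sample for the perturbed policy, then $Y(I_s-p)/(p(1-p))$ has mean $d_s(p)$. Thus one sample serves every state.

Let $p_j=j/(8H^2)$ for $1\le j\le4H^2$. By Markov's inequality for polynomials, any $d$ of degree at most $H$ satisfies $\max|d'|\le4H^2\max|d|$ on $[0,1/2]$. Every point of this interval is within $1/(8H^2)$ of some $p_j$, so $|d(0)|\le2\max_j|d(p_j)|$. By linear programming duality, there are weights with
$$\sum_j|c_j|\le2,\qquad d(0)=\sum_jc_j\,d(p_j)\quad\text{for all such }d.$$
At the points $p_j$ our estimators are bounded by $8H^3$. By Hoeffding's inequality, a logarithmic factor times $H^6/\delta^2$ samples for each pair $(a,j)$ give estimates with $|\hat g-g|\le\delta$. The logarithmic factor can be chosen so that this holds in all the iterations below with probability at least $1-\varepsilon/4$.

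Now form $\pi'$ as follows. At each state, switch to an action maximizing $\hat g(s,\cdot)$ if this maximum exceeds $\delta$, and otherwise keep the current action.

Let $D(s,a)$ be the discounted advantage of $a$ under $\pi$, and put $D^+(s)=\max_aD(s,a)$. The discounted form of (2) gives
$$g(s,a)=u(s)\,m(s,a)\,D(s,a).$$
Here $u(s)\ge1/N$ is the expected discount factor at the first visit to $s$ from a uniform start, which does not depend on $a$. The factor $m(s,a)\in[1,1/(1-\gamma)]$ is the expected discounted number of visits to $s$ from then on.

Every switch has $g(s,a)>0$, and the chosen action at every state has $g$ within $2\delta$ of the maximum. It follows that
$$D(s,\pi'(s))\ge\max\big\{0,\ (1-\gamma)(D^+(s)-2N\delta)\big\}.$$
Because these advantages are nonnegative, $V^{\pi'}(s)\ge V^\pi(s)+D(s,\pi'(s))$. Put $e=\|V^*-V^\pi\|_\infty$. The Bellman operator is a contraction, so $V^\pi+D^+\ge V^*-\gamma e$. Together these inequalities give
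$$\|V^*-V^{\pi'}\|_\infty\le\big(1-(1-\gamma)^2\big)e+2(1-\gamma)N\delta .$$
After $\lceil(1-\gamma)^{-2}\ln(4/\varepsilon)\rceil$ iterations, $(1-\gamma)e\le\varepsilon/4+2N\delta=\varepsilon/2$. ∎

## 4 Estimation errors

We now bound what any learner can discover about $\theta$. It is enough to treat deterministic learners, since we may condition on their random choices. We also strengthen the learner by showing it each reward and letting it choose a new policy after every step.

### 4.1 Capped scores

In both examples, the conditional law of each observation will be a function of the earlier observations and the scores of the policies used so far. Observations become very informative when scores are high. To control this, fix a cap $b\in(1/A,1)$, and define the *capped process* by replacing every score $f$ in these conditional laws by $\min(f,b)$.

Let $P_\theta$ be the law of the capped transcript. Let $P_{\theta\setminus s}$ be the corresponding law when the term for state $s$ is omitted from its block's score. This second law does not depend on $\theta_s$. Write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(x,y)$ for the relative entropy between coins with means $x$ and $y$.

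**Lemma 3.** *Suppose that there are $m$ blocks, and that for every coded state $s$,*
$$\mathrm E_\theta\,\mathrm{KL}(P_{\theta\setminus s}\,\|\,P_\theta)\le\kappa. \tag{8}$$
*Suppose also that $\Lambda=W\,\mathrm{kl}(b,1/A)-\ln(m(T+1))$ is positive. Then in the true process, the output policy has a score above $b$ with probability at most*
$$\frac{4(2+\ln A)\,mW\kappa+\ln2}{\Lambda}.$$

*Proof.* Let $Z$ be the capped transcript. The coordinates of $\theta$ are independent, so
$$I(\theta;Z)\le\sum_sI(\theta_s;Z\mid\theta_{-s}).$$
Fix $s$ and the other coordinates $\theta_{-s}$. Let $P_a$ be the law when $\theta_s=a$, let $\bar P$ be the average of these $A$ laws, and put $P_0=P_{\theta\setminus s}$.

Write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard inequalities
$$\mathsf H^2(P,Q)\le\mathrm{KL}(P\|Q)\le\big(2+\ln\max(P/Q)\big)\,\mathsf H^2(P,Q),$$
the second of which is from [3, Lemma 5]. The triangle inequality and convexity give $\mathrm E_a\mathsf H^2(P_a,\bar P)\le4\,\mathrm E_a\mathsf H^2(P_a,P_0)$. Since $P_a\le A\bar P$,
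$$\mathrm E_a\,\mathrm{KL}(P_a\|\bar P)\le4(2+\ln A)\,\mathrm E_a\,\mathrm{KL}(P_0\|P_a).$$
Averaging over $\theta_{-s}$ and summing over $s$ yields $I(\theta;Z)\le4(2+\ln A)mW\kappa$.

The transcript determines at most $T+1$ policies, counting the output. Let $\mathcal E$ be the event that one of them has a score above $b$. If $Z$ and $\theta$ were independent, each score would, given $Z$, be an average of $W$ independent variables in $[0,1]$ with mean $1/A$. The Chernoff bound and a union bound would then give $\mathcal E$ probability at most $e^{-\Lambda}$. By data processing, as in Fano's method (see [4]),
$$I(\theta;Z)\ge\Lambda\Pr[\mathcal E]-\ln2 .$$

Finally, each pair $(\theta,Z)$ outside $\mathcal E$ has the same probability in the true and capped processes. So $\Pr[\mathcal E]$ is the same in both. ∎

### 4.2 The streak

We use the restarting protocol. An *episode* begins at each jump or restart. We tell the learner when jumps and settlements occur, and the outcome of each settlement. We also tell it whether each episode begins at a coded state, and if not, where it begins. These observations determine all rewards.

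**Lemma 4.** *For the streak with $b=3/4$, condition (8) holds with $\kappa=342\,\beta^2T/(\tau AW^2)$.*

*Proof.* The only observations whose conditional laws depend on $\theta$ are the outcomes of settlements in episodes that began at a coded state. Before such a settlement, the observations reveal nothing about the agent's progress within the episode.

Suppose that the episode has had $j$ ordinary moves, using policies $\pi_1,\dots,\pi_j$. Then the outcome is *rich* with probability $(1+y)/2$, where
$$y=\beta\sum_{i=1}^j(1-\beta)^{i-1}f(\pi_1)\cdots f(\pi_i).$$
With capped scores, $0\le y\le3\beta\le1/2$.

Omitting state $s$ changes the capped score of $\pi_i$ by at most $\pi_i(\theta_s|s)/W$. It therefore changes $y$ to a value $y'$ with
$$|y-y'|\le\frac{4\beta}W\sum_ib^{i-1}\pi_i(\theta_s|s).$$
By the Cauchy–Schwarz inequality,
$$(y-y')^2\le\frac{64\beta^2}{W^2}\sum_ib^{i-1}\pi_i(\theta_s|s).$$
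The relative entropy between the two outcomes is at most $\frac43(y-y')^2$, because $\mathrm{kl}(x',x)\le(x-x')^2/(x(1-x))$.

Apply the chain rule under $P_{\theta\setminus s}$. This law does not involve $\theta_s$, so averaging over $\theta_s$ replaces each $\pi_i(\theta_s|s)$ by $1/A$. Each settlement thus contributes at most $342\beta^2/(AW^2)$. The expected number of settlements is at most $T/\tau$. ∎

### 4.3 The ladder

We use the continuing protocol. Here we cannot afford to reveal the jumps, since their times would tell the learner which few rewards are worth examining. The observations are only the signs $\xi_t=2r_t-1$.

Let $p_t$ be the probability that the agent is at the goal at time $t$, given $\theta$ and the earlier observations. Then $\xi_t$ has conditional law $(1+p_t\xi_t)/2$. We have $p_t=0$ for $t\le\ell+1$, and afterwards
$$p_t=\frac{q_t}{\prod_{u=t-\ell}^{t-1}(1+p_u\xi_u)},\qquad q_t=(1-\Delta)\Delta^\ell\prod_{j=1}^\ell f_j(\pi_{t-\ell+j-1}), \tag{9}$$
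where $\pi_u$ is the policy used at time $u$. The capped process is defined by the same recursion with capped scores.

**Lemma 5.** *Let $\ell\ge9$, $b=(1+1/\ell)/A$ and $\bar q=(\Delta b)^\ell$. Then the capped ladder is well defined, and condition (8) holds with $\kappa=8T(A\bar q/W)^2$.*

Equation (9) and Lemma 5 are proved in the appendix. Note that $\bar q\le e(\Delta/A)^\ell$, and that $\kappa$ contains its square.

## 5 Performance Bounds

We begin with the restarting protocol. Let $T^*(\varepsilon)$ be the least budget with which some learner has loss at most $\varepsilon$ on every MDP in $\mathcal M$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, whenever $\Delta\ge1/2$, $0<\varepsilon\le1/4000$ and $N\ge C\ln(A\tau/\varepsilon)$,*
$$c\,\frac{N^2A\tau^3}{\varepsilon^2}\ \le\ T^*(\varepsilon)\ \le\ C\,\frac{N^2A\tau^3}{\varepsilon^2}\,\ln A\,\ln^3\frac\tau\varepsilon .$$
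*The lower bound already holds on $\mathcal U$, even if the learner sees every individual reward.*

*Proof.* For the upper bound, use (6) with $H=\lceil\tau\ln(8\tau/\varepsilon)\rceil$, $L=H+1$ and $K=\lceil8N^2L^2A\ln A/\varepsilon^2\rceil$. Both terms of (6) are at most $\varepsilon/2$, and the total time is $KL$.

For the lower bound, take the streak with $\beta=1200\varepsilon/\tau$, and suppose that $T\le cN^2A\tau^3/\varepsilon^2$ with $c\le1$. We have
$$\mathrm{kl}(3/4,1/A)\ge(2+\ln A)/25 .$$
This is checked directly for $A=2$. For $A\ge3$ it follows from $\mathrm{kl}(3/4,1/A)\ge\frac34\ln A-0.57$.

If $C$ is large, then $\ln(T+1)\le W/25$, and so $\Lambda\ge W(2+\ln A)/50$. By Lemmas 3 and 4, the output has score above $3/4$ with probability at most $200\kappa+18/W$. This is at most $1/2$ when $c$ is small and $C$ is large. By (3), the loss averaged over $\theta$ is at least $\beta\tau/1152>\varepsilon$. Hence the loss exceeds $\varepsilon$ for some $\theta$. ∎

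At $T=\alpha N^2$, with $\alpha$ large and $N\to\infty$, the optimal learning curve is therefore $\sqrt{A\tau^3/\alpha}$ up to logarithms.

The algorithm just used changes policy after the first step of each rollout, and it outputs a randomized policy. Neither feature is needed to reach the scale $N^2$, up to logarithms.

**Theorem 2.** *Let $0<\varepsilon<1$. In the Gibbs protocol, a polynomial-time learner outputs a deterministic policy with loss at most $\varepsilon$ using*

*(a) $N^2\,\mathrm{poly}(A,\tau/\varepsilon,\ln N)$ steps on $\mathcal M$;*

*(b) $N^2\varepsilon^{-2}\,\mathrm{poly}(A,\tau,\ln(N/\varepsilon))$ steps on $\mathcal U$.*

*Proof.* (a) Apply Lemma 2 to the given MDP with $\gamma=1-\varepsilon/(16\tau)$ and
$$H=\Big\lceil\frac1{1-\gamma}\ln\frac{64N}{\varepsilon(1-\gamma)}\Big\rceil .$$
A sample is the return of a rollout of random length $L\le H$, where $\Pr[L>t]=\gamma^t$ for $t<H$. Its mean is $J(\pi)$ truncated after $H$ terms. This is a sum over paths of at most $H$ states, so the hypotheses of the lemma hold.

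By (1), $|(1-\gamma)V^\pi(s)-v^\pi|\le2\tau(1-\gamma)=\varepsilon/8$ for every $\pi$ and $s$. The output is thus within $3\varepsilon/4$ of optimal, except with probability $\varepsilon/4$.

(b) Write $P=\Delta P'+(1-\Delta)/N$, where $P'$ is a transition kernel. Apply Lemma 2 to $P'$ with $\gamma=\Delta$. For this discounted MDP, $J(\pi)=\tau v^\pi$.

Put $t=\lceil\tau\ln(64N\tau/\varepsilon)\rceil$. A sample is $\tau$ times the difference between the returns of two rollouts, of lengths $t+1$ and $t$. Its mean is $\tau$ times the expected reward after $t$ transitions, which is within $\tau\Delta^t$ of $J(\pi)$. The hypotheses hold with $H=\lceil\tau(t+1)\rceil$, and the output is within $\varepsilon/2$ of optimal except with probability $\varepsilon/4$. ∎

In its stated range, the lower bound of Theorem 1 applies to the Gibbs protocol as well. It shows that the power of $N$ in both parts, and the power of $\varepsilon$ in part (b), cannot be improved.

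We turn finally to learning without restarts. Let $\mathcal L_N(\alpha)$ be the smallest worst-case loss over $\mathcal M$ and over initial states, in the continuing protocol with budget $T=\alpha N^2$.

**Theorem 3.** *Fix $A\ge2$ and $0<\Delta<1$, and let $z=\ln(1/\Delta)/(2\ln(A/\Delta))$. There are positive constants $c$, $C$ and $\alpha_0$, depending only on $A$ and $\Delta$, such that for $\alpha\ge\alpha_0$ and $N\ge C\ln^4\alpha$,*
$$c\,\alpha^{-z}(\ln\alpha)^{-3}\ \le\ \mathcal L_N(\alpha)\ \le\ C\,\alpha^{-z}(\ln\alpha)^{3/2}.$$

*Proof.* For the upper bound, use (7) with
$$\ell=\Big\lfloor\frac{\ln\alpha}{2\ln(A/\Delta)}\Big\rfloor,\qquad K=\lfloor T/L\rfloor .$$
Here $L=O(\ell)$, so $N\lambda=O(\ell^{3/2}/\sqrt\alpha)$. Since $A^\ell\le\Delta^\ell\sqrt\alpha$, the loss is $O(\ell^{3/2}\Delta^\ell)$, and $\Delta^\ell=O(\alpha^{-z})$.

For the lower bound, take the ladder with
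$$\ell=\Big\lceil\frac{\ln\alpha+6\ln\ln\alpha}{2\ln(A/\Delta)}\Big\rceil .$$
For large $\alpha_0$ and $C$, we have $\ell\ge9$ and $W\ge N/(2\ell)$, and also
$$3\le\ln(\ell(T+1))\le W/(A\ell)^2 .$$
Pinsker's inequality gives $\mathrm{kl}(b,1/A)\ge2/(A\ell)^2$, so $\Lambda\ge W/(A\ell)^2\ge3$.

Lemma 5 gives $\kappa=O(\alpha\ell^2(\Delta/A)^{2\ell})$. By Lemma 3, the output has a score above $b$ with probability at most
$$O\big(\alpha\ell^5(\Delta/A)^{2\ell}\big)+\frac14=O(1/\ln\alpha)+\frac14\le\frac12 .$$
Otherwise the product of its scores is at most $b^\ell\le1/2$. By (4), the loss is at least $(1-\Delta)\Delta^\ell/8$. Finally, $\Delta^\ell\ge\Delta\,\alpha^{-z}(\ln\alpha)^{-6z}$, and $6z<3$. ∎

For example, the values $A=2$ and $\Delta=3/4$ used in [13] give $z\approx0.147$. The optimal loss cannot increase with the budget, so Theorems 1 and 3 also imply that the worst-case loss stays bounded away from zero when $T=o(N^2)$.

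Our exponents are worst-case values for the total exploration time. They do not conflict with the exponent $2/3$ of [13], which concerns one MDP and the time spent on each of $2^N$ policies.

## 6 Conclusions

Learning from returns does not require an exhaustive search of policy space. For MDPs with a given mixing rate, it has a nontrivial thermodynamic limit in which the total exploration time is proportional to $N^2$.

The worst-case exponent in this limit depends on how states can be reached. Random restarts expose every decision directly, and the exponent is $1/2$. Without them, a decision $\ell$ steps deep can matter at level $\Delta^\ell$, while its effect on an uninformed learner's returns is smaller by a further factor of $A^\ell$. Detecting that effect takes $\alpha\approx(A/\Delta)^{2\ell}$, which accounts for the exponent $z$.

Two questions remain open. First, for the Gibbs protocol we have not determined the power of $\tau$, nor the power of $1/\varepsilon$ on the full class $\mathcal M$. Second, our algorithms for $\mathcal M$ make essential use of short rollouts. We do not know the optimal learning curve when each trial reveals only a noisy estimate of a fixed policy's long-run average reward.

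## A The ladder recursion

**Proof of (9).** The agent is at the goal at time $t$ exactly when it jumps into block 1 at time $t-\ell$ and then makes $\ell$ correct moves without jumping. The initial jump has probability $1-\Delta$, independently of the observations before time $t-\ell$.

Along such a path, the rewards at times $t-\ell,\dots,t-1$ are fair coins, and the policies used are functions of the observations. So, given the earlier observations, the joint probability of reaching the goal and observing specified signs $\xi_{t-\ell},\dots,\xi_{t-1}$ is $q_t2^{-\ell}$. The conditional probability of those signs alone is $\prod_u(1+p_u\xi_u)/2$. Dividing gives (9). ∎

**Proof of Lemma 5.** With capped scores, $0\le q_t\le\bar q$. Since $\ell\ge9$, we have $\ell\bar q\le e\ell2^{-\ell}\le1/16$.

Suppose that the preceding values $p_u$ lie in $[0,2\bar q]$. Then the denominator in (9) is at least $1-2\ell\bar q\ge7/8$, and so $p_t\in[0,2\bar q]$ as well. By induction, the capped process is well defined.

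Fix a sequence of observations, and hence a sequence of policies. Let $p'_t$ and $q'_t$ be the values obtained when state $s$ is omitted from the scores. Only one factor of $q_t$ changes, so
$$|q_t-q'_t|\le\Delta^\ell b^{\ell-1}/W\le A\bar q/W .$$
On the cube $[0,2\bar q]^\ell$, each partial derivative of $\prod_u(1+p_u\xi_u)^{-1}$ has magnitude at most 2. Therefore
$$|p_t-p'_t|\le\frac87\cdot\frac{A\bar q}W+2\ell\bar q\,\max_{u<t}|p_u-p'_u| .$$
Since $2\ell\bar q\le1/8$, induction gives $|p_t-p'_t|\le2A\bar q/W$ for all $t$.

The relative entropy between the two conditional laws of $\xi_t$ is at most $(p_t-p'_t)^2/(1-p_t^2)\le8(A\bar q/W)^2$. Summing over the $T$ steps proves the lemma. ∎
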